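\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Shifted POD of data with several fronts:\\ optimal paths and sum-difference exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what is gained by optimizing the path in the shifted proper orthogonal decomposition (POD) when $m\ge2$ fronts have to share one reference frame. No shift brings all fronts to rest, and yet the optimization always improves the order of convergence. For shocks and $r$ modes, the POD error is of order $r^{-1/2}$. With an optimal path, the exponent $1/2$ becomes $m/(2m-2)$ in the worst case over Lipschitz fronts. For constant wave speeds it becomes exactly one half of the Katz--Tao sum-difference exponent of the speeds. It thus equals $1$ for almost all speeds, however many waves there are, and lies between $0.889$ and $0.917$ for the linearized Euler equations. A bound $C$ on the $H^1$ norm of the path adds an error of exact order $C^{-1}r^{-1/2}$. Corresponding results hold for kinks and weaker singularities.
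\end{abstract}

\section{Introduction}

Data with moving fronts are poorly approximated in fixed linear subspaces. For a traveling jump, the error with $r$ modes is of order $r^{-1/2}$, see \cite{OR16,GU19}. The shifted POD \cite{RSSM18,BSU20} therefore lets the modes move. With a single reference frame, it leads to the problem
\begin{equation}\label{eq:sPOD}
 \min_{\alpha,p,\varphi}\ \frac12\int_0^1\Big\|z(t)-\sum_{i=1}^r\alpha_i(t)\,\varphi_i(\cdot-p(t))\Big\|_{L^2}^2\dd t
\end{equation}
for given data $z$. We refer to \cite{HPU26} for a recent survey of this and related methods.

The path $p$ is often obtained by tracking a wave, or is fitted within a small library of functions \cite{MBALK20}. Black, Schulze, and Unger \cite{BSU21} treat it as an unknown in $H^1(0,1)$. They prove that minimizers exist once the norms of all unknowns are bounded by a constant $C$, and they derive a gradient method. Their computations are run without this bound, and in one experiment the optimized paths jump between wave fronts. The size of the optimal error, and its dependence on $C$, are not studied there.

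For a single traveling wave the situation is clear, since the co-moving frame makes it stationary; cf.~\cite{BBS26} for a recent use of this setting. For several waves, one usually introduces several frames \cite{RSSM18} or non-rigid transformations \cite{Tad20}. We ask what \eqref{eq:sPOD} achieves without such additions. Some front moves in every frame, so one may expect the POD order to persist. To our knowledge this question has not been considered, and the expectation turns out to be wrong.

The mechanism is easiest to see for two shocks. Take a coarse grid of width $1/r$, and refine one of its cells to width $1/r^2$. Whatever the distance between the shocks, there is a shift that puts one of them on a coarse grid point and the other in the refined cell. Hence $O(r)$ step functions locate both shocks to within $r^{-2}$. This is the classical construction of a difference basis. The resulting path is a sawtooth with many small jumps, which is precisely what an $H^1$ bound penalizes.

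For more fronts one needs small sets containing a translate of each of many $m$-point patterns. Such sets are studied in additive combinatorics. For arbitrary patterns they are the universal sets of \cite{ABS09}. For the dilates of one rational pattern they are the subject of the arithmetic Kakeya problem \cite{KT99,GR19,Tao25}, whose continuous form is treated in \cite{CKVW20}. We use constructions from these works, as indicated below. The additional difficulties here are that the modes are arbitrary functions, that the path is constrained in $H^1$, and that the fronts may be curved or have irrational speeds.

Let $E_r(C)$ be the optimal $L^2$ error for paths with $\|p\|_{H^1}\le C\le\infty$, and let $r^{-\gamma}$ be the order of the POD error. Thus $\gamma=1/2$ for shocks and $\gamma=3/2$ for kinks. We obtain three groups of results.
\begin{enumerate}
\item For $m$ Lipschitz fronts, Theorem~\ref{thm:general} gives
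\[
 r^{-2\gamma}+C^{-1}r^{-\gamma}\lesssim E_r(C)\lesssim r^{-\gamma m/(m-1)+\eps}+C^{-1}r^{-\gamma},
\]
with $\eps=0$ if $m=2$. Theorem~\ref{thm:sharp} shows that the factor $m/(m-1)$ is optimal for every $m$.
\item For constant real wave speeds, Theorem~\ref{thm:straight} determines the exponent for each individual data set. Up to factors $r^{\pm\eps}$, the error is $r^{-\kappa\gamma}+C^{-1}r^{-\gamma}$, where $\kappa\in(1,2]$ is the sum-difference exponent of the speeds.
\item Theorem~\ref{thm:field} characterizes the speeds for which the order doubles, and almost all speeds are of this kind. At the other extreme, the arithmetic Kakeya conjecture holds if and only if the gain in order can be arbitrarily small for rational speeds (Corollary~\ref{cor:kakeya}).
\end{enumerate}

\paragraph{Notation}
We write $\Omega:=\R/\Z$ and read real numbers modulo one when they denote positions. The Lebesgue measure of a set is $|A|$ and its cardinality is $\#A$. An \emph{$N$-cell} is an arc $[k/N,(k+1)/N]\subset\Omega$ with $k\in\Z$. For sets of numbers or vectors, $A+B$ is the sumset and $\lambda A$ is the dilate. A set is \emph{$\delta$-dense} in an interval if every point of the interval is within distance $\delta$ of it. Constants hidden in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the data and on fixed parameters such as $\eps$. They never depend on $r$, $C$, the time, the path, or the resolution.

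\section{Preliminaries and problem formulation}

Let $\X:=L^2(\Omega)$, and let $\T(p)\varphi:=\varphi(\cdot-p)$ be the periodic shift. We fix integers $m\ge2$ and $\nu\ge0$ and set $\gamma:=\nu+\frac12$. The data $z\in L^2(0,1;\X)$ are piecewise smooth in space, with jumps in the $\nu$th derivative.

\begin{assumption}\label{ass}
There are Lipschitz functions $s_1,\dots,s_m\colon[0,1]\to\R$, called fronts, a compact interval $I\subseteq[0,1]$, and $\Lambda\ge1$ with the following properties.
\begin{enumerate}
\item[(i)] For almost every $t$ we have $z(t)\in W^{\nu,\infty}(\Omega)$, and on each component of $\Omega\setminus\{s_1(t),\dots,s_m(t)\}$ the $W^{2\nu+1,\infty}$ norm of $z(t)$ is at most $\Lambda$.
\item[(ii)] For every $t\in I$ the points $s_j(t)\in\Omega$ are distinct, and $s_1-s_2$ is not constant on $I$.
\item[(iii)] For almost every $t\in I$, the jump of $\partial_x^\nu z(t)$ at each front has modulus at least $1/\Lambda$.
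\end{enumerate}
\end{assumption}

This assumption is in force throughout. For a measurable path $p$ we define
\[
 e_r(p):=\inf_{\dim V\le r}\Big(\int_0^1\dist_\X\big(\T(-p(t))z(t),V\big)^2\dd t\Big)^{1/2},
\]
where $V$ ranges over subspaces of $\X$. Since shifts are isometries, this is the error after optimizing the modes and coefficients in \eqref{eq:sPOD}. In particular, $e_r(0)$ is the POD error. For $1\le C<\infty$ we set
\[
 E_r(C):=\inf\{e_r(p):\|p\|_{H^1(0,1)}\le C\},
\]
and $E_r(\infty)$ is the infimum over all measurable paths.

\begin{remark}
The admissible set in \cite{BSU21} also requires $\|\alpha_i\|_{L^2}\le C$ and $\|\varphi_i\|_\Y\le C$ for a space $\Y$ compactly embedded in $\X$. These bounds do not affect our problem. By (i), the Fourier coefficients of $z(t)$ are $O((1+|k|)^{-\nu-1})$, so $z\in L^2(0,1;\Y)$ for $\Y=H^\sigma(\Omega)$ with $0<\sigma<\gamma$. The singular value decomposition of $w:=\T(-p)z$ provides an optimal approximation with orthonormal $\alpha_i$ and $\varphi_i=\int_0^1\alpha_iw\dd t$, so that $\|\varphi_i\|_\Y\le\|z\|_{L^2(0,1;\Y)}$. Hence, for $C\ge\max\{1,\|z\|_{L^2(0,1;\Y)}\}$, the optimal value of the constrained one-frame problem is $\frac12E_r(C)^2$.
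\end{remark}

The next two lemmas reduce the approximation problem to a question about the positions of the shifted fronts.

\begin{lemma}\label{lem:mesh}
Let a finite mesh divide $\Omega$ into arcs of length at most $1/r$, and let $V$ consist of the possibly discontinuous piecewise polynomials of degree at most $2\nu$. For almost every $t$ and all $p\in\R$ the following holds. If each $s_j(t)-p$ is a mesh point or lies in a mesh arc of length at most $h$, then
\[
 \dist_\X(\T(-p)z(t),V)\lesssim h^\gamma+r^{-2\gamma}.
\]
\end{lemma}

\begin{proof}
On arcs without a front in their interior, the Taylor polynomial of degree $2\nu$ has uniform error $O(r^{-2\nu-1})$. On the at most $m$ other arcs we use the Taylor polynomial of degree $\nu-1$, or zero if $\nu=0$. Its uniform error is $O(h^\nu)$, so its $L^2$ error is $O(h^{\nu+1/2})$.
\end{proof}

Conversely, an arbitrary subspace of dimension $r$ resolves fronts in only $O(r)$ places at any given scale.

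\begin{lemma}\label{lem:cells}
There are constants $K_0,N_0$ with the following property. For every subspace $V\subset\X$ with $\dim V\le r$ and every integer $N\ge N_0$, there is a union $A$ of at most $K_0r$ $N$-cells such that, for almost every $t\in I$ and all $p\in\R$,
\[
 s_j(t)-p\notin A\ \text{ for some }j\quad\Longrightarrow\quad\dist_\X(\T(-p)z(t),V)\gtrsim N^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Choose $N_0\ge6\Lambda^2$ so that the fronts are more than $3/N_0$ apart on $I$. Fix $\psi\in C_c^\infty(-1,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[0,1]$. Let $\psi_k$ be the periodization of $\psi(N\cdot{}-k)$ for $0\le k<N$, and define
\[
 Q\colon\X\to\R^N,\qquad(Qf)_k:=(-1)^{\nu+1}\langle f,\psi_k^{(\nu+1)}\rangle_\X .
\]
Each point lies in at most three of the supports, so $\|Qf\|_2\lesssim N^\gamma\|f\|_\X$.

Let $f=\T(-p)z(t)$. Its distributional derivative $f^{(\nu+1)}$ is the sum of a function bounded by $\Lambda$ and of point masses at $s_j(t)-p$ with moduli in $[1/\Lambda,2\Lambda]$. The number $(Qf)_k$ is the integral of $\psi_k$ against this measure. Therefore $\|Qf\|_2\le\|Qf\|_1\le K:=3(2m+1)\Lambda$. Moreover, if the $k$th cell contains a shifted front, then
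\[
 |(Qf)_k|\ge\frac1\Lambda-\frac{3\Lambda}N\ge\frac1{2\Lambda}.
\]

Let $\Pi$ be the orthogonal projector onto $QV$, and let $u_k$ be the unit vectors of $\R^N$. Define $A$ as the union of the cells with $\|\Pi u_k\|_2>1/(4K\Lambda)$. Since $\sum_k\|\Pi u_k\|_2^2\le r$, there are at most $16K^2\Lambda^2r$ such cells. If a shifted front lies outside $A$, say in the $k$th cell, then $|(\Pi Qf)_k|\le\|\Pi u_k\|_2\|Qf\|_2\le1/(4\Lambda)$. For every $v\in V$ we conclude
\[
 \frac1{4\Lambda}\le\|Qf-\Pi Qf\|_2\le\|Q(f-v)\|_2\lesssim N^\gamma\|f-v\|_\X.\qedhere
\]
\end{proof}

For closed $A\subseteq\Omega$, consider the compact set of times at which all fronts can be shifted into $A$,
\[
 \Gamma(A):=\{t\in[0,1]:\text{there is }p\in[0,1]\text{ with }s_j(t)-p\in A\text{ for all }j\}.
\]
Lemma~\ref{lem:cells} yields, for every $N\ge N_0$,
\begin{equation}\label{eq:lower}
 E_r(\infty)\gtrsim N^{-\gamma}\min_A|I\setminus\Gamma(A)|^{1/2},
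\end{equation}
where $A$ ranges over the unions of at most $K_0r$ $N$-cells.

\section{Main results}\label{sec:main}

We build good paths as sums of step functions on finer and finer time grids. Given an integer $M\ge2$, we call $[kM^{-l},(k+1)M^{-l})$ an \emph{interval of level $l$}. The following lemma smooths the steps and balances the time spent in transit against the $H^1$ bound.

\begin{lemma}\label{lem:multi}
Let $a\ge1$ and $M\ge16a$. For $l\ge1$, let $d_l\colon[0,1)\to\R$ be constant on the intervals of level $l$, with $|d_l|\lesssim M^{-l}$. Suppose that the points
\[
 s_j(t)-d_1(t)-\dots-d_l(t),\qquad t\in[0,1),\quad j=1,\dots,m,
\]
can be covered by $O(a^l)$ arcs of length $M^{-l}$. Then for each $C\in[1,\infty]$ there is a path $p$, with $\|p\|_{H^1}\le C$ if $C<\infty$, such that for all $r$
\[
 e_r(p)\lesssim r^{-\beta\gamma}+C^{-1}r^{-\gamma},\qquad\beta:=\min\Big\{2,\frac{\log M}{\log(2a)}\Big\}.
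\]
\end{lemma}

\begin{proof}
For $\theta>0$ we set
\[
 \chi_l(t):=\min\Big\{1,\frac{\dist(M^lt,\Z)}{4^l\theta}\Big\},\qquad W_l:=\{\chi_l<1\},\qquad p:=\sum_{l\ge1}\chi_ld_l .
\]
Then $|W_l|\le2\cdot4^l\theta$. The function $\chi_ld_l$ is Lipschitz and vanishes at $0$. Its derivative is $O(4^{-l}\theta^{-1})$ on $W_l$ and zero almost everywhere else. Hence $\|\chi_ld_l\|_{H^1}\lesssim2^{-l}\theta^{-1/2}$, and a suitable $\theta\asymp C^{-2}$ gives $\|p\|_{H^1}\le C$. For $C=\infty$ we take $\theta:=0$ and $\chi_l:=1$.

Put $A_0:=\Omega$. For $l\ge1$, enlarge the covering arcs on both sides by $\sum_{i>l}\sup|d_i|\lesssim M^{-l}$ and call their union $A_l$. If $t\notin W_1\cup\dots\cup W_l$, then all $s_j(t)-p(t)$ lie in $A_l$.

Given $r$, let $L$ be the largest integer with $(2a)^L\le r$, and let $h_l:=(2a/M)^l/r$. For $l=0,\dots,L$, divide each arc of $A_l$ into pieces of length at most $h_l$. All endpoints together form a mesh whose cardinality is at most a constant times
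\[
 \sum_{l=0}^La^l\Big(\frac{M^{-l}}{h_l}+1\Big)=\sum_{l=0}^L(2^{-l}r+a^l)\le4r .
\]
We apply Lemma~\ref{lem:mesh} with $h=h_{l-1}$ if $l\le L$ is the first index with $t\in W_l$, and with $h=h_L$ if there is no such index. Since $2\gamma\ge1$, we have $h_l^{2\gamma}\le8^{-l}r^{-2\gamma}$. Moreover, $h_L\le M^{-L}\lesssim r^{-\beta}$. Thus, for a constant $K\in\N$,
\[
 e_{Kr}(p)^2\lesssim\sum_{l=1}^L|W_l|\,h_{l-1}^{2\gamma}+h_L^{2\gamma}+r^{-4\gamma}\lesssim\theta r^{-2\gamma}+r^{-2\beta\gamma}.
\]
The claim follows because $e_r(p)$ is nonincreasing in $r$ and bounded by the norm of $z$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\eps>0$. For all $r\in\N$ and $C\in[1,\infty]$,
\[
 r^{-2\gamma}+C^{-1}r^{-\gamma}\lesssim E_r(C)\lesssim r^{-\gamma m/(m-1)+\eps}+C^{-1}r^{-\gamma}.
\]
If $m=2$, then $E_r(C)\asymp r^{-2\gamma}+C^{-1}r^{-\gamma}$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} For $y\in H^1(I)$ and closed $B\subseteq\Omega$, we regard $y(I)$ as a subset of $\Omega$ and observe
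\begin{equation}\label{eq:transit}
 |y(I)\setminus B|\le\int_{\{t\in I:\,y(t)\notin B\}}|\dot y|\dd t\le|\{t\in I:y(t)\notin B\}|^{1/2}\,\|\dot y\|_{L^2(I)} .
\end{equation}
Let $\delta:=|(s_1-s_2)(I)|>0$, and let $A$ be a union of at most $K_0r$ $N$-cells. If $t\in\Gamma(A)$, then $s_1(t)-s_2(t)\in A-A$. For a suitable $N\asymp r^2$ we have $|A-A|\le2(K_0r)^2/N\le\delta/2$. Then \eqref{eq:transit} with $y=s_1-s_2$ gives $|I\setminus\Gamma(A)|\gtrsim1$, and \eqref{eq:lower} gives $E_r(C)\ge E_r(\infty)\gtrsim r^{-2\gamma}$.

Now let $\|p\|_{H^1}\le C<\infty$ and $\dim V\le r$. Take the set $A$ of Lemma~\ref{lem:cells}, with $N\asymp r$ so large that $|A|\le\delta/4$. One of the functions $y=s_1-p$ and $y=s_2-p$ satisfies $|y(I)|\ge\delta/2$, and $\|\dot y\|_{L^2}\lesssim C$. By \eqref{eq:transit}, it lies outside $A$ on a set of times of measure $\gtrsim C^{-2}$. Lemma~\ref{lem:cells} gives $e_r(p)\gtrsim C^{-1}r^{-\gamma}$.

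\emph{Upper bound.} We let the fronts take turns: the $l$th step function removes the $l$th digit of one shifted front. Let $R-2$ be a common Lipschitz constant of the fronts, and let $M\ge2R+2$. On an interval of level $l$ with left endpoint $t_0$, choose $d_l\in[0,M^{1-l})$ such that
\[
 s_j(t_0)-d_1(t_0)-\dots-d_l(t_0)\in M^{1-l}\Z\qquad\text{for the index }j\equiv l\pmod m .
\]
Fix $j$ and $L$. For every $l\le L$ with $l\equiv j\pmod m$, the range of $s_j-d_1-\dots-d_L$ lies within distance $RM^{-l}$ of $M^{1-l}\Z$, because $\sum_{i>l}M^{1-i}\le2M^{-l}$. So, inside any $M$-adic arc of length $M^{1-l}$, this range meets at most $2R+2$ of the $M$ subarcs of length $M^{-l}$. Altogether it meets at most
\[
 M^L\Big(\frac{2R+2}M\Big)^{\lfloor L/m\rfloor}\lesssim a^L,\qquad a:=(2R+2)^{1/m}M^{1-1/m},
\]
$M$-adic arcs of length $M^{-L}$. As $M\to\infty$, we have $M/a\to\infty$ and $\log M/\log(2a)\to m/(m-1)$. It remains to apply Lemma~\ref{lem:multi} with a large fixed $M$.

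\emph{Two fronts.} For $\theta\in(0,1]$, consider the continuous staircase
\[
 \Sigma(u):=\lfloor u\rfloor+\min\{1,(u-\lfloor u\rfloor)/\theta\},
\]
which satisfies $|\Sigma(u)-u|\le1$. Put $u(t):=r(s_1(t)-s_2(t))+\xi$ and $W:=\{t:u(t)\in\Z+[0,\theta]\}$. By averaging, we can choose $\xi\in[0,1]$ with $|W|\le\theta$. The path $p:=s_1-\Sigma(u)/r$ satisfies
\[
 |s_2-p|\le2/r\ \text{ everywhere},\qquad s_1-p\in r^{-1}\Z\ \text{ outside }W,\qquad|\dot p|\lesssim1+\theta^{-1}\mathbf 1_W .
\]
Hence $\|p\|_{H^1}\le K\theta^{-1/2}$ for a constant $K$. The mesh $r^{-1}\Z\cup(r^{-2}\Z\cap[-2/r,2/r])$ has $O(r)$ points in $\Omega$, and by Lemma~\ref{lem:mesh} its squared error is $O(r^{-4\gamma}+\theta r^{-2\gamma})$. For $K\le C<\infty$ we take $\theta=K^2/C^2$, and letting $C\to\infty$ covers $C=\infty$. For $C<K$ we use $p=0$ and a uniform mesh.
\end{proof}

\begin{remark}
A uniform mesh gives $e_r(p)\lesssim r^{-\gamma}$ for every path. By Theorem~\ref{thm:general}, each fixed path in $H^1$ therefore has $e_r(p)\asymp r^{-\gamma}$. This includes POD and the tracking of any one front. Paths whose error is within a fixed factor of $E_r(\infty)$ must satisfy $\|p\|_{H^1}\gtrsim r^{\gamma/(m-1)-\eps}$ for large $r$. On the other hand, Lemma~\ref{lem:multi} with $C=\infty$ gives one bounded path that has the improved order for all $r$ simultaneously.
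\end{remark}

We next show that the exponent $m/(m-1)$ is optimal. This would follow from counting if all $N^m$ configurations of $m$ cells had to be shifted into $A$. A Lipschitz trajectory, however, visits only $O(N)$ configurations, and $A$ may be adapted to them. We use random fronts and compare neighboring scales.

\begin{theorem}\label{thm:sharp}
For every $m\ge2$ there are Lipschitz fronts satisfying Assumption~\ref{ass}(ii) with $I=[0,1]$ and having the following property. All data that satisfy Assumption~\ref{ass} with these fronts and this interval obey
\[
 E_r(C)\gtrsim r^{-\gamma m/(m-1)-\eps}+C^{-1}r^{-\gamma}\qquad\text{for every }\eps>0 .
\]
\end{theorem}

An example of such data is $z(t)=\sum_j\T(s_j(t))B_{\nu+1}$, where $B_{\nu+1}$ is the periodic Bernoulli polynomial.

\begin{proof}
Let $\zeta_{j,l,k}$ be independent and uniformly distributed on $[0,1]$, and set
\[
 s_j(t):=\frac jm+\frac1{4m}\sum_{l\ge1}\frac{\zeta_{j,l,\lfloor2^lt\rfloor}}{l^2}\dist(t,2^{-l}\Z).
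\]
These fronts are Lipschitz and never meet. Comparing $t=0$ with $t=1/2$ shows that $s_1-s_2$ is almost surely not constant. By Theorem~\ref{thm:general}, it suffices to treat $C=\infty$.

Fix a multiple $q>8$ of $m$ and let $\delta:=1/(8q)$. For $b\in\N$ put $M:=2^b$ and $N:=M^q$. For bounded measurable $f\colon\Omega\to[0,\infty)$ define
\[
 \Phi(f;t):=\int_\Omega\prod_{j=1}^mf(s_j(t)-p)\dd p,\qquad(\mathcal K_if)(x):=\frac{M^i}2\int_{x-M^{-i}}^{x+M^{-i}}f(y)\dd y .
\]

\emph{Step 1: one function and one scale.} Fix $f\ge1$ and $1\le i<q$. We claim that, with probability at least $1-\exp(-2\delta^2M^i)$,
\begin{equation}\label{eq:step}
 \Phi(f;t)\le\Theta\,\Phi(\mathcal K_if;t)\quad\text{for all $t$ outside a set of measure at most }4\delta,
\end{equation}
where $\Theta:=\delta^{-1}(8mb^2q^2/\delta)^m$.

Condition on all variables whose second index differs from $l:=bi$. Discard the times with $\dist(M^it,\Z)<\delta$, which have measure $2\delta$. For any other $t$, the $s_j(t)$ are independent and uniformly distributed on intervals of a length
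\[
 w\in\big[\delta M^{-i}/(4ml^2),\,M^{-i}\big].
\]
The $j$th interval lies within distance $M^{-i}$ of every possible value of $s_j(t)$. Hence the conditional expectation $\bar\Phi(t)$ of $\Phi(f;t)$ satisfies, for every realization,
\[
 \bar\Phi(t)\le(2M^{-i}/w)^m\,\Phi(\mathcal K_if;t)\le\delta\Theta\,\Phi(\mathcal K_if;t).
\]
Call an undiscarded time bad if $\Phi(f;t)>\bar\Phi(t)/\delta$. By Markov's inequality this has conditional probability at most $\delta$. The proportions of bad times in the $M^i$ intervals $[kM^{-i},(k+1)M^{-i})$ are conditionally independent, lie in $[0,1]$, and have means at most $\delta$. By Hoeffding's inequality, their average exceeds $2\delta$ with probability at most $\exp(-2\delta^2M^i)$. This proves the claim.

\emph{Step 2: all sparse functions.} Let $\mathcal G_i$ be the set of functions $g\colon\Omega\to\{0,1,2,\dots\}$ that are constant on the arcs $[kM^{-i},(k+1)M^{-i})$ and satisfy $\int g\le M^{-2}$. Each such $g$ is a sum of at most $M^{i-2}$ indicator functions of these arcs. Thus $\mathcal G_1=\{0\}$ and $\#\mathcal G_{i+1}\le(N+1)^{M^{i-1}}$ for $1\le i<q$. For large $b$, the probability that \eqref{eq:step} fails for some $i$ and some $f\in1+\mathcal G_{i+1}$ is therefore at most
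\[
 \sum_{i=1}^{q-1}\exp\big(M^{i-1}\log(N+1)-2\delta^2M^i\big)\le q\exp(-\delta^22^b).
\]
By the Borel--Cantelli lemma, we can fix a realization such that, for every $q$, no failure occurs once $b$ is large.

\emph{Step 3: iteration over the scales.} Let $A$ be a union of at most $N^{1-1/m}M^{-4}$ $N$-cells, and let $A^+$ be the union of these cells and their neighbors, taken half-open. Set
\[
 g_q:=M^{q/m+1}\mathbf 1_{A^+},\qquad\text{so that}\quad\int g_q\le3M^{-3}.
\]
For $i=q-1,\dots,1$, define $g_i$ on each arc $J=[kM^{-i},(k+1)M^{-i})$ as $\lfloor\sup_J\mathcal K_ig_{i+1}\rfloor$. This supremum is at most $M^i/2$ times the integral of $g_{i+1}$ over $J$ and its two neighbors. Hence $\int g_i\le\frac32\int g_{i+1}$, and for large $b$ we have $g_i\in\mathcal G_i$ for all $i$. In particular, $g_1=0$.

Since $\mathcal K_i(1+g_{i+1})\le2(1+g_i)$, repeated use of \eqref{eq:step} gives
\[
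 \Phi(1+g_q;t)\le(2^m\Theta)^q
\]
outside a set of measure at most $4\delta q=1/2$. The right-hand side is polynomial in $b$. For $t\in\Gamma(A)$, an interval of shifts of length $1/N$ moves all fronts into $A^+$, so
\[
 \Phi(1+g_q;t)\ge M^{q+m}/N=2^{bm}.
\]
Thus $|\Gamma(A)|\le1/2$ for all large $b$, uniformly in $A$. Given $r$, take the least such $b$ with $N\ge N_0$ and $N^{1-1/m-4/q}\ge K_0r$. Then \eqref{eq:lower} gives $E_r(\infty)\gtrsim r^{-\gamma/(1-1/m-4/q)}$. Since $q$ can be arbitrarily large, the proof is complete.
\end{proof}

\section{Constant wave speeds}

In this section $s_j(t)=x_j+c_jt$. Let $S:=\{c_1,\dots,c_m\}$ be the set of speeds, so that $k:=\#S\ge2$. On the plane of times and shifts we consider the projections
\[
 \pi(t,p):=t,\qquad\pi_c(t,p):=ct-p\quad(c\in S).
\]
The \emph{sum-difference exponent} $\kappa=\kappa(S)$ is the least number such that
\begin{equation}\label{eq:SD}
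 \#\pi(G)\le\Big(\max_{c\in S}\#\pi_c(G)\Big)^\kappa\qquad\text{for all finite }G\subset\R^2 .
\end{equation}
It is invariant under invertible affine maps of the speeds. For rational speeds it is the exponent of Katz and Tao, see Section~\ref{sec:examples}. We always have
\[
 \frac k{k-1}\le\kappa\le2 .
\]
Indeed, two of the projections $\pi_c$ determine a point, which gives the upper bound. If $c_1,\dots,c_k$ are the distinct speeds, then $G=\sum_{j=1}^k\{(0,0),(2^j,2^jc_j)\}$ has $\#\pi(G)=2^k$ and $\#\pi_c(G)\le2^{k-1}$, which gives the lower bound.

Inequality \eqref{eq:SD} counts exact coincidences, whereas our problem has a finite resolution. For irrational speeds, rounding to a lattice does not connect the two. We use the following lemmas instead; they are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:spread}
Let $B\subset\R$ have $b\ge2$ elements. For every $n\in\N$ there are $\mu_1,\dots,\mu_n\in[0,1]$ and $X\subset\R$ with $\#X\le K_Bn^2$ such that $X+\mu_1B+\dots+\mu_nB$ is $b^{-n}$-dense in $[-2,2]$. The constant $K_B$ depends only on $B$.
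\end{lemma}

\begin{lemma}\label{lem:folner}
For every finite $R\subset\R$ and $\eps>0$ there is a finite subset $F$ of the field $\Q(R)$ with $\#F\ge2$ and $\#(F+\lambda F)\le(\#F)^{1+\eps}$ for all $\lambda\in R$.
\end{lemma}

\begin{theorem}\label{thm:straight}
Let the fronts have constant speeds, let $\kappa=\kappa(S)$, and let $\eps>0$. For all $r\in\N$ and $C\in[1,\infty]$,
\[
 r^{-\kappa\gamma-\eps}+C^{-1}r^{-\gamma}\lesssim E_r(C)\lesssim r^{-\kappa\gamma+\eps}+C^{-1}r^{-\gamma}.
\]
In particular, $\log E_r(\infty)/\log r\to-\kappa\gamma$ as $r\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We use a nearly extremal set in \eqref{eq:SD} as a system of digits, as is done for integer patterns in \cite{GR19,CKVW20}. Fix $1<\beta<\kappa$. There is a finite set $G$ with $b:=\#\pi(G)>a_0^\beta$, where $a_0:=\max_c\#\pi_c(G)$. Apply Lemma~\ref{lem:spread} to $B=\pi(G)$, and put
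\[
 D:=(X\times\{0\})+\mu_1G+\dots+\mu_nG,\qquad M:=b^n,\qquad a:=K_Bn^2a_0^n .
\]
For every large $n$ we have $M\ge16a$ and
\begin{equation}\label{eq:digits}
 \pi(D)\text{ is $M^{-1}$-dense in }[-2,2],\qquad\max_{c\in S}\#\pi_c(D)\le a,\qquad M\ge(2a)^\beta .
\end{equation}
Fix such an $n$. We construct functions $(\tau_l,d_l)\colon[0,1)\to M^{1-l}D$, constant on the intervals of level $l$, such that
\[
 |t-\tau_1(t)-\dots-\tau_l(t)|\le2M^{-l}.
\]
This inequality holds for $l=0$. If it holds for $l-1$, then the remainder at the left endpoint of an interval of level $l$ lies in $M^{1-l}[-2,2]$. It is therefore within $M^{-l}$ of the first coordinate of a point of $M^{1-l}D$, and we use that point on the whole interval. Now
\[
 s_j(t)-\sum_{i\le l}d_i(t)=x_j+\sum_{i\le l}\pi_{c_j}(\tau_i(t),d_i(t))+O(M^{-l}),
\]
and the sum on the right takes at most $a^l$ values. Lemma~\ref{lem:multi} gives $E_r(C)\lesssim r^{-\beta\gamma}+C^{-1}r^{-\gamma}$.

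\emph{Lower bound.} By Theorem~\ref{thm:general} we may assume $C=\infty$. Fix $0<\delta<1/4$. Lemma~\ref{lem:folner} with $R=-S$ gives a set $F$ with $\#(cF-F)\le(\#F)^{1+\delta}$ for all $c\in S$. Given $N\ge N_0$, let $n$ be minimal with $(\#F)^n\ge N$. By Lemma~\ref{lem:spread}, there is a set $P=X+\sum_i\mu_iF$ that is $N^{-1}$-dense in $[-2,2]$ and satisfies
\[
 \#(cP-P)\le(\#X)^2(\#F)^{n(1+\delta)}\lesssim N^{1+2\delta}\qquad(c\in S).
\]

Let $A$ be a union of at most $K_0r$ $N$-cells. Let $A^+$ be its closed neighborhood of radius $(1+\max_j|c_j|)/N$, so that $|A^+|\lesssim r/N$. For $v\in[0,1]$ define
\[
 G_v:=\{g\in P\times(P+v):x_j+\pi_{c_j}(g)\in A^+\text{ for all }j\}.
\]
If $t\in\Gamma(A)$ with shift $p\in[0,1]$, then rounding $(t,p)$ to $P\times(P+v)$ produces a point of $G_v$. Therefore $|\Gamma(A)|\le2\#\pi(G_v)/N$ for every $v$. On the other hand, each element of $\pi_{c_j}(G_v)$ has the form $y-v$ with $y\in c_jP-P$ and $x_j+y-v\in A^+$. Thus
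\[
 \int_0^1\sum_{j=1}^m\#\pi_{c_j}(G_v)\dd v\le|A^+|\sum_{j=1}^m\#(c_jP-P)\lesssim rN^{2\delta}.
\]
Choose $v$ for which the integrand is at most its mean. Then \eqref{eq:SD} and $\kappa\le2$ give $|\Gamma(A)|\lesssim r^\kappa N^{4\delta-1}$. Hence $|\Gamma(A)|\le|I|/2$ for a suitable $N\asymp r^{\kappa/(1-4\delta)}$. By \eqref{eq:lower}, $E_r(\infty)\gtrsim r^{-\kappa\gamma/(1-4\delta)}$, and $\delta$ was arbitrary.
\end{proof}

It remains to decide when the largest possible order $2\gamma$ occurs. For $k=2$ it always does. For $k\ge3$, number the distinct speeds $c_1,\dots,c_k$ and set
\[
 \omega:=\frac{c_3-c_2}{c_3-c_1},\qquad\lambda_j:=\omega\,\frac{c_j-c_1}{c_j-c_2}\quad(j=3,\dots,k).
\]
The $\lambda_j$ are cross-ratios of the speeds, and $\lambda_3=1$. For rational slopes, Tao \cite{Tao25} relates $2-\kappa$ to the complexity of expressing $\omega$ through the $\lambda_j$; see also \cite{Li26}. The next theorem is a qualitative counterpart for real slopes, and its proof follows Tao's strategy.

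\begin{theorem}\label{thm:field}
For $k\ge3$, we have $\kappa(S)=2$ if and only if $\omega\notin\Q(\lambda_3,\dots,\lambda_k)$. In particular, $\kappa(S)=2$ for almost all $(c_1,\dots,c_k)\in\R^k$.
\end{theorem}

\begin{proof}
We use the coordinates $\xi:=(c_2-c_3)\pi_{c_1}$ and $\eta:=(c_3-c_1)\pi_{c_2}$. Up to nonzero factors, $\pi$ equals $\xi+\omega\eta$, and $\pi_{c_j}$ equals $\xi+\lambda_j\eta$ for $j\ge3$. Let $R:=\{\lambda_3,\dots,\lambda_k\}$.

If $\omega\notin\Q(R)$, take $F$ from Lemma~\ref{lem:folner}. Then $\xi+\omega\eta$ is injective on $F\times F$, while every $\pi_c$ takes at most $(\#F)^{1+\eps}$ values there. Hence $\kappa\ge2/(1+\eps)$ for all $\eps>0$. This case applies whenever $c_1,\dots,c_k$ are algebraically independent over $\Q$, and thus almost everywhere. Indeed, the $k$ numbers $c_1,c_2,\omega,\lambda_4,\dots,\lambda_k$ generate $\Q(c_1,\dots,c_k)$, so they are then algebraically independent as well.

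Conversely, let $\kappa=2$. In \eqref{eq:digits}, let $\beta\to2$ and $a\to\infty$, and keep one point of $D$ in each fiber of $\pi$. This gives a sequence of sets $G$ on which $\pi$ is injective, with $\#\pi_c(G)\le a$ and $\#G\ge a^{2-o(1)}$. By Lemma~\ref{lem:BSG} in the appendix, there are sets $X,Y$ with at most $a$ elements each such that
\begin{equation}\label{eq:dense}
 \#(G\cap(X\times Y))\ge a^{2-o(1)},\qquad\#(X+\lambda Y)\le a^{1+o(1)}\quad(\lambda\in R).
\end{equation}
In particular, $\#X$ and $\#Y$ are $a^{1-o(1)}$. We use the Pl\"unnecke--Ruzsa inequality for different summands \cite{Ruz89} and Ruzsa's triangle inequality \cite{TV06}. For finite nonempty subsets of $\R$, they state that
\[
 \#(B_1+\dots+B_h)\le\frac{\prod_{i=1}^h\#(A+B_i)}{(\#A)^{h-1}},\qquad\#(B_1-B_2)\le\frac{\#(A+B_1)\,\#(A+B_2)}{\#A}.
\]
Let $\mathbb L$ be the set of $\lambda\in\R$ with $\#(Y+\lambda Y)\le a^{1+o(1)}$ along the sequence. Taking $A=X$ and recalling $1\in R$, we find $R\cup\{-1\}\subseteq\mathbb L$. For nonzero $\lambda,\mu\in\mathbb L$, scaling gives $1/\lambda\in\mathbb L$. The choice $A=\lambda Y$, $(B_1,B_2)=(Y,\lambda\mu Y)$ gives $\lambda\mu\in\mathbb L$. The choice $A=Y$, $(B_1,B_2,B_3)=(Y,\lambda Y,\mu Y)$ gives $\lambda+\mu\in\mathbb L$. Hence $\Q(R)\subseteq\mathbb L$.

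If $\omega$ belonged to $\mathbb L$, then $A=Y$ and $(B_1,B_2)=(X,\omega Y)$ would give $\#(X+\omega Y)\le a^{1+o(1)}$. This contradicts \eqref{eq:dense} and the injectivity of $\xi+\omega\eta$ on $G$. Thus $\omega\notin\Q(R)$.
\end{proof}

\section{Examples}\label{sec:examples}

Consider a superposition of traveling waves with distinct speeds,
\begin{equation}\label{eq:waves}
 z(t,x)=\sum_{j=1}^mu_j(x-c_jt),
\end{equation}
where each profile $u_j$ is piecewise Lipschitz on $\Omega$ with exactly one jump. The fronts meet at only finitely many times, so Assumption~\ref{ass} holds with $\nu=0$. The POD order is $1/2$, and the order with an optimal path is $\kappa(S)/2$.

To compare with the literature, substitute $(x,y)=(-p,t-p)$. Then $x-y=-t$, and $x+\rho y$ is a multiple of $\pi_c$ for $c=\rho/(1+\rho)$, where $\rho=\infty$ stands for the projection $y$. For rational speeds it suffices to test \eqref{eq:SD} on subsets of $\Q^2$. To see this, apply to both coordinates a $\Q$-linear map $\R\to\Q$ that is injective on $\pi(G)$. Hence $\kappa(S)$ is the exponent denoted by $\mathrm{SD}(\{c/(1-c):c\in S\};-1)$ in \cite{Tao25}.

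\subsection{Wave equation}

For d'Alembert's solution $z=\frac12(u(x-t)+u(x+t))$, Theorem~\ref{thm:general} gives
\[
 E_r(C)\asymp r^{-1}+C^{-1}r^{-1/2}.
\]
An accuracy $\delta$ thus requires of the order of $\delta^{-2}$ modes for POD, and also in the frame of either wave. With an optimal path, of the order of $\delta^{-1}$ modes suffice. The full gain is available exactly when $C\gtrsim\sqrt r$.

\subsection{Linearized Euler equations}

The density perturbation of a gas with mean velocity $v$ and sound speed $c$ consists of two acoustic waves and an entropy wave, with speeds $v-c$, $v+c$, and $v$. Suppose that each wave carries one jump. By affine invariance, $\kappa=\kappa(\{0,\frac12,1\})=\mathrm{SD}(\{0,1,\infty\};-1)$. The value of this constant is unknown. It is at least $1.77898$ by \cite{Lem15} and at most $11/6$ by \cite{KT99}; see \cite{Gau26,Far26} for recent improvements. Consequently,
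\[
 0.889<\lim_{r\to\infty}\frac{-\log E_r(\infty)}{\log r}<0.917 .
\]
For three general speeds, Theorem~\ref{thm:field} shows that the order is $1$ if $(c_3-c_2)/(c_3-c_1)$ is irrational and is smaller otherwise. The order is therefore a discontinuous function of the speeds.

\subsection{Many waves}

For almost all speeds the order in \eqref{eq:waves} is $1$, regardless of $m$. For the fronts of Theorem~\ref{thm:sharp} it is $m/(2m-2)$, which tends to the POD order as $m\to\infty$. One may ask whether rational constant speeds can be equally unfavorable. The arithmetic Kakeya conjecture \cite{GR19,Tao25} asserts that the infimum of $\kappa(S)$ over finite $S\subset\Q$ equals $1$. Theorem~\ref{thm:straight} thus has the following consequence.

\begin{corollary}\label{cor:kakeya}
The arithmetic Kakeya conjecture holds if and only if, for every $\eps>0$, there are data \eqref{eq:waves} with rational speeds such that $E_r(\infty)\gtrsim r^{-1/2-\eps}$.
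\end{corollary}

\section{Summary}

When several fronts share one reference frame, optimizing the path multiplies the convergence order of POD by a factor between $m/(m-1)$ and $2$, and both extremes occur. For constant wave speeds the factor is the sum-difference exponent. The gain requires rough paths: an $H^1$ bound $C$ costs an error of order $C^{-1}r^{-\gamma}$, so every fixed bound eventually restores the POD order. Rapid jumps in an optimized path can therefore be necessary for near-optimal compression, even if all waves travel at constant speeds.

Three questions remain open. We do not know whether the factors $r^{\pm\eps}$ can be removed for $m\ge3$. Our lower bounds concern one frame, and with several frames, cancellations between them would have to be controlled. Finally, our results concern the compression of given data, and it is unclear whether a reduced dynamical model can profit from such rough paths.

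\appendix

\section{Auxiliary Results on Sumsets}\label{app}

The first proof adapts the random projection and covering argument of \cite[Prop.~2.1]{GR19}.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\delta:=b^{-n}$, let $\rho$ be the smallest gap in $B$, and choose $\mu\in[0,1]^n$ uniformly at random. For distinct $y,y'\in B^n$, the probability that $|\mu\cdot(y-y')|\le\delta$ is at most $2\delta/\rho$. Let $f$ be the sum of the indicator functions of the intervals $\mu\cdot y+[-\delta/2,\delta/2]$ for $y\in B^n$. Then $\int f=1$, and the expectation of $\int f^2$ is at most
\[
 \delta\,(b^n+2\delta b^{2n}/\rho)=1+2/\rho .
\]
By the Cauchy--Schwarz inequality, there is a choice of $\mu$ for which the support $U$ of $f$ has measure at least $(1+2/\rho)^{-1}$. Moreover, $U\subseteq[-Kn,Kn]$ with $K$ depending only on $B$.

If $x$ is uniformly distributed on $[-Kn-2,Kn+2]$, then any given point of $[-2,2]$ belongs to $x+U$ with probability $\gtrsim1/n$. Hence, with positive probability, $O(n^2)$ independent translates cover all $4b^n+1$ points of $\delta\Z\cap[-2,2]$. We take $X$ to be the set of these translations.
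\end{proof}

The second proof uses sets of polynomial values, as in \cite[Sec.~4]{Tao25}.

\begin{proof}[Proof of Lemma~\ref{lem:folner}]
Let $W_d$ be the $\Q$-span of the monomials of degree at most $d$ in the elements of $R$. Its dimension $n_d\ge1$ grows at most polynomially, so $n_{d+1}\le(1+\eps/2)n_d$ for some $d$. Let $F$ consist of the linear combinations of a fixed basis of $W_d$ with coefficients in $\{0,\dots,H-1\}$. Then $\#F=H^{n_d}$. In a fixed basis of $W_{d+1}$, the elements of $F+\lambda F$ have rational coordinates of size $O(H)$ with a common denominator independent of $H$. Thus $\#(F+\lambda F)=O(H^{n_{d+1}})$, and it suffices to take $H$ large.
\end{proof}

The last lemma is a form of the Balog--Szemer\'edi--Gowers theorem that retains many points of $G$, as in \cite{Bou99}. We include the standard argument, cf.~\cite{SSV05,TV06}, because we need several slopes at once.

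\begin{lemma}\label{lem:BSG}
Let $R\subset\R\setminus\{0\}$, and let $G\subset\R^2$ be finite with $\#G\ge\delta a^2>0$. Suppose that each of the functions $\xi$, $\eta$, and $\xi+\lambda\eta$ with $\lambda\in R$ takes at most $a$ values for $(\xi,\eta)\in G$. Then there are $X,Y\subset\R$ with at most $a$ elements each such that
\[
 \#(G\cap(X\times Y))\ge\delta^2a^2/60,\qquad\#(X+\lambda Y)\le5120\,\delta^{-5}a\quad(\lambda\in R).
\]
\end{lemma}

\begin{proof}
Regard $G$ as a bipartite graph between its first and second coordinates. Delete the left vertices of degree less than $\delta a/2$. At least $\delta a^2/2$ edges remain. Call an ordered pair of left vertices, possibly equal, bad if it has fewer than $\delta^3a/128$ common neighbors.

For a right vertex $y$, let $U_y$ be its neighborhood and $b_y$ the number of bad pairs in $U_y$. Then $\sum_y(\#U_y)^2\ge\delta^2a^3/4$ and $\sum_yb_y\le\delta^3a^3/128$. Hence some $y$ satisfies $(\#U_y)^2-16b_y/\delta\ge\delta^2a^2/8$. The set $U:=U_y$ has $u\ge\delta a/3$ elements and contains at most $\delta u^2/16$ bad pairs.

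Let $X$ consist of the elements of $U$ with at most $\delta u/8$ bad partners in $U$, so that $\#X\ge u/2$. Let $Y$ consist of the right vertices with at least $\delta u/5$ neighbors in $U$. The number of edges between $X$ and $Y$ is at least $\delta au/4-\delta au/5\ge\delta^2a^2/60$.

For $(x,y)\in X\times Y$, at least $\delta u/5-\delta u/8\ge\delta^2a/40$ neighbors $x'$ of $y$ do not form a bad pair with $x$. So there are at least $\delta^5a^2/5120$ pairs $(x',y')$ with $(x,y'),(x',y'),(x',y)\in G$. They give distinct representations
\[
 x+\lambda y=(x+\lambda y')-(x'+\lambda y')+(x'+\lambda y)
\]
by triples of values of $\xi+\lambda\eta$ on $G$. There are at most $a^3$ such triples, which proves the bound on $\#(X+\lambda Y)$.
\end{proof}

\end{document}
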